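# A Sharp Converse to the Optimality of CUSUM, and the Limits of Diffusion-Based Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The CUSUM rule is optimal under Lorden's criterion, but optimality alone does not say whether a detector built on other principles, such as score functions, can do equally well. We prove a quantitative converse. For any two equivalent distributions and any threshold, a rule whose worst-case delay is at most that of CUSUM attains at most the fraction $\mathbb E_\infty[(1+U)e^{-U}]$ of its average run length. Here $U$ is the amount by which the CUSUM statistic falls short of its threshold when the rule raises its false alarm. The function $(1+u)e^{-u}$ is best possible, and CUSUM is the only optimal rule up to tie-breaking. We also find a square-root law, with its exact constant, for how often a nearly optimal rule can disagree with CUSUM.

We apply these results to the diffusion-based detectors of Moushegian, Banerjee and Tarokh. At a fixed false-alarm level, these come arbitrarily close to the optimal delay if and only if the two densities agree almost everywhere on the set where their scores agree. For the Gaussian pair for which optimality was left open, an explicit diffusion matrix is exactly optimal. For some other pairs, none is.

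## 1 Introduction

A monitoring system observes data that follow a distribution $P_\infty$ until an unknown time and a distribution $P_1$ afterwards. It must react quickly while keeping false alarms rare. Under the criterion of Lorden (1971), the cumulative sum (CUSUM) rule of Page (1954) solves this problem exactly (Moustakides, 1986).

CUSUM needs the log-likelihood ratio (LLR), and hence the ratio of the normalizing constants. Wu et al. (2023) replaced the LLR by a difference of Hyvärinen scores. Moushegian, Banerjee and Tarokh (2026), hereafter MBT, weighted the scores by a *diffusion matrix function* $m$ and asked whether a good $m$ recovers the performance of CUSUM.

MBT showed that no $m$ reproduces the LLR when $P_\infty=\mathcal N(0,1/4)$ and $P_1=\mathcal N(0,1)$. They did not conclude that performance is lost, because rules other than CUSUM might also be optimal, and they left the question open.

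What is missing is a necessity theorem. The Neyman–Pearson lemma says that the LLR test is optimal and also that every optimal test is an LLR test. We prove a sharp quantitative version of the second statement for change-point detection, and use it to answer the question of MBT.

**Related Work.** Moustakides (1986) proved the optimality of CUSUM by bounding Lorden's delay below by a weighted average of conditional delays and then solving an optimal stopping problem. Our identity (A.2) is his averaging step. Ritov (1990) gave a Bayesian proof. Continuous-time versions are due to Shiryaev (1996), Beibel (1996), Moustakides (2004), and Figueroa-López and Ólafsson (2019). Verifying optimality with an explicit potential is also the method of Moustakides (2004, 2008) for diffusion models.

These works show that CUSUM attains the optimum. For an atomless LLR, bare uniqueness can plausibly be extracted from the equality cases of the 1986 argument, although we know of no published statement. Our main contributions are the sharp quantitative bounds and the explicit potential behind them, which is valid for every pair of equivalent distributions.

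The diffusion divergence is due to Barp et al. (2019). Delay guarantees for substitutes of the LLR have concerned large thresholds (Wu et al., 2023; Adibi et al., 2025, 2026; Zabolotnii, 2026; MBT). Our results on diffusion detectors hold at a fixed false-alarm level. One of our constructions is an elementary relative of the Lusin-type theorem of Alberti (1991).

**Summary of Contributions.**

1. We give an exact formula for the run length that an arbitrary rule loses against CUSUM (Theorem 3.1).
2. We prove a distribution-free stability inequality with the best possible penalty function, and describe all optimal rules (Theorem 3.2 and Corollary 3.3).
3. We determine, including the constant, how often a nearly optimal rule can disagree with CUSUM at large thresholds (Theorem 3.4).
4. We characterize the statistics that are optimal in Page's recursion and the pairs for which diffusion detectors lose nothing. We also solve the example left open by MBT (Theorems 4.1–4.3).

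**Organization of Paper.** Section 2 fixes the setting. Section 3 treats arbitrary stopping rules, and Section 4 treats diffusion-based ones. Appendix A contains the proofs. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

## 2 Likelihood-Based and Diffusion-Based Change-Point Detection

### 2.1 Online Change-Point Detection

**Assumption 2.1.** $P_\infty$ and $P_1$ are distinct, mutually absolutely continuous probability measures on a measurable space.

Put $\ell=\log(dP_1/dP_\infty)$ and $\Lambda_n=\sum_{i=1}^n\ell(X_i)$. Under $\mathbb P_\nu$, the observations $X_i$ are independent, with law $P_\infty$ for $i<\nu$ and law $P_1$ for $i\ge\nu$.

To allow randomization, let $\xi_0,\xi_1,\dots$ be independent uniform variables on $(0,1)$, independent of the data. Let $\mathcal F_n=\sigma(\xi_0,X_1,\xi_1,\dots,X_n,\xi_n)$. A *rule* is a stopping time $T\ge1$ of this filtration. Its conditional delay, worst-case delay and average run length are
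$$
\delta_n(T)=\mathbb E_{n+1}[(T-n)^+\mid\mathcal F_n],\qquad 
\mathrm{WADD}(T)=\sup_{n\ge0}\operatorname{ess\,sup}\delta_n(T),\qquad 
\mathrm{ARL}(T)=\mathbb E_\infty T .
$$
Lorden's problem at level $\bar\gamma$ is
$$
\min_T\ \mathrm{WADD}(T)\quad\text{subject to}\quad \mathrm{ARL}(T)\ge\bar\gamma. \tag{1}
$$

### 2.2 Cumulative Sum (CUSUM) Algorithm

Define
$$
V_0=-\infty,\qquad V_n=V_{n-1}^++\ell(X_n),\qquad S_n=e^{V_n}.
$$
For $c\in\mathbb R$ and $q\in[0,1]$, let $\tau^{c,q}$ be the first $n\ge1$ at which either $V_n>c$, or $V_n=c$ and $\xi_n\le q$. The ordinary CUSUM rule is $\tau^c=\tau^{c,1}$.

For some $\epsilon>0$, the event $\{\ell>\epsilon\}$ has positive probability under both laws, and a long enough run of such observations forces an alarm. Hence $\tau^{c,q}$ has geometric tails under $\mathbb P_\infty$ and $\mathbb P_1$.

### 2.3 Diffusion-Based Detection

The following assumption is used only for the results of Section 4.

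**Assumption 2.2.** The sample space is $\mathbb R^d$, and the densities $p_\infty,p_1$ are positive and $C^2$.

Write $s_j=\nabla\log p_j$. Following Assumptions 4.4 and 4.6 of MBT, we call a $C^1$ function $m:\mathbb R^d\to\mathbb R^{d\times w}$ *admissible* if:

- $\mathbb E_{P_i}\|m^Ts_j\|^2<\infty$ for $i,j\in\{\infty,1\}$;
- $p_i\,mm^Ts_j\to0$ at infinity for $i\ne j$;
- $m^T\nabla\ell$ is not identically zero.

The diffusion-Hyvärinen score of $P_j$ is $\frac12\|m^Ts_j\|^2+\nabla\cdot(mm^Ts_j)$. The diffusion statistic $Z_m$ is the score of $P_\infty$ minus that of $P_1$. Expanding the difference gives
$$
Z_m=-\nabla\cdot v-\tfrac12(s_\infty+s_1)\cdot v,\qquad v=mm^T\nabla\ell. \tag{2}
$$

For a measurable statistic $Z$ and $b>0$, *Page's rule* is
$$
\tau_Z^b=\min\{n\ge1:Y_n\ge b\},\qquad Y_0=0,\quad Y_n=(Y_{n-1}+Z(X_n))^+ .
$$
By monotonicity in the starting point, $\mathrm{WADD}(\tau_Z^b)=\mathbb E_1\tau_Z^b$. The diffusion-based rules are the rules $\tau^b_{Z_m}$, and $\tau_\ell^c=\tau^c$ for $c>0$.

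## 3 Stability of the CUSUM Rule

Fix $\tau=\tau^{c,q}$ and put $\gamma=\mathrm{ARL}(\tau)$. For $s\ge0$, let $D(s)$ be the $\mathbb P_1$-mean of $\tau$ when the recursion starts from $S_0=s$. No alarm is raised at time $0$, so $D\ge1$.

The function $D$ is nonincreasing and has a constant value $D^*$ on $[0,1]$. Since $\delta_n(\tau)=D(S_n)$ on $\{\tau>n\}$, we have $\mathrm{WADD}(\tau)=D^*$. Our potential is the signed integral of the delay:
$$
\Phi(s)=\int_s^{e^c}D(u)\,du,\qquad \lambda=\frac{\Phi(0)}{\gamma}.
$$

### 3.1 The Loss of an Arbitrary Rule

**Theorem 3.1 (Deficiency Identity).** Every rule $T$ with finite WADD and ARL satisfies
$$
\Phi(0)\Big(1-\frac{\mathrm{ARL}(T)}{\gamma}\Big)
=\mathbb E_\infty\Phi^+(S_T)
+\mathbb E_\infty\sum_{n=0}^{T-1}\Phi^-(S_n)
+\mathbb E_\infty\sum_{n=0}^{T-1}(1-S_n)^+\big(D^*-\delta_n(T)\big). \tag{3}
$$
Moreover, $\mathrm{ARL}(T)$ is finite whenever $\mathrm{WADD}(T)<D^*+\lambda$.

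*Proof.* See Appendix A.1. ∎

When $\mathrm{WADD}(T)\le D^*$, all three terms are nonnegative. They are the costs of stopping below the threshold, of continuing above it, and of leaving part of the delay budget unused.

### 3.2 A Distribution-Free Inequality

The potential $\Phi$ depends on the distributions and the threshold. Our main result removes that dependence.

**Theorem 3.2 (Sharp Stability).**

(i) Let $\mathrm{WADD}(T)\le\mathrm{WADD}(\tau)$, and let $U=(c-V_T)^+$. Then
$$
\frac{\mathrm{ARL}(T)}{\mathrm{ARL}(\tau)}\le\mathbb E_\infty\big[(1+U)e^{-U}\big]. \tag{4}
$$

(ii) Let $\psi:[0,\infty)\to[0,1]$ be measurable. If (4) holds with $\psi(U)$ in place of $(1+U)e^{-U}$ for all pairs, all thresholds and all such rules, then $\psi(u)\ge(1+u)e^{-u}$ for every $u$.

*Proof.* See Appendix A.2. ∎

The classical optimality theorem bounds the left side of (4) by $1$. To see what (4) adds, suppose a detector has the delay of CUSUM and 99% of its run length. Then at most $0.01/(1-2/e)<3.8\%$ of its false alarms occur with the CUSUM statistic one nat or more below the threshold. This holds in every dimension and at every signal strength and false-alarm level.

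**Corollary 3.3 (All Optimal Rules).** Let $\bar\gamma=\mathrm{ARL}(\tau^{c,q})$. A rule $T$ solves (1) if and only if $\mathrm{WADD}(T)\le D^*$ and, almost surely:

- $V_T\ge c$, and $V_n\le c$ for all $n<T$;
- $\delta_n(T)=D^*$ on $\{T>n,\ V_n<0\}$ for every $n$.

If $q=1$, the only solution is $T=\tau^c$. Every $\bar\gamma>1$ equals some $\mathrm{ARL}(\tau^{c,q})$, and one can take $q=1$ if $\ell(X)$ has no atoms.

*Proof.* See Appendix A.3. ∎

MBT report, citing personal communications, that rules other than CUSUM can in general match its performance. Corollary 3.3 shows that such rules can differ from CUSUM only in how they break ties at the threshold.

### 3.3 Agreement of the Alarm Times

A nearly optimal rule must usually raise its false alarm at the very same observation as CUSUM, even when the run length is enormous. To quantify this, define
$$
\omega_c(\eta)=\sup\big\{\mathbb P_\infty(T\ne\tau^c):\ \mathrm{WADD}(T)\le\mathrm{WADD}(\tau^c),\ \ \mathrm{ARL}(T)\ge(1-\eta)\mathrm{ARL}(\tau^c)\big\}.
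$$

**Theorem 3.4 (Square-Root Law).** Suppose that $\ell(X)$ has no atoms and $\mu=\mathbb E_1\ell(X_1)<\infty$. Let $\theta=\mathbb P_\infty(\Lambda_n<0\text{ for all }n\ge1)$, which is positive.

(i) As $\eta\downarrow0$, both $\liminf_{c\to\infty}\omega_c(\eta)$ and $\limsup_{c\to\infty}\omega_c(\eta)$ equal
$$
\Big(\frac2\theta+o(1)\Big)\sqrt\eta .
$$

(ii) If $\mathrm{ARL}(T_c)\ge\mathrm{ARL}(\tau^c)$ and $\mathrm{WADD}(T_c)-\mathrm{WADD}(\tau^c)\to0$ as $c\to\infty$, then $\mathbb P_\infty(T_c=\tau^c)\to1$.

*Proof.* See Appendix A.4. ∎

The hypothesis of (ii) is usually called third-order asymptotic optimality.

## 4 Optimality of Diffusion-Based Detection

In this section Assumption 2.2 holds and $c>0$. A rule is *optimal at $c$* if it solves (1) with $\bar\gamma=\mathrm{ARL}(\tau^c)$. A sequence $T_k$ is *minimizing at $c$* if $\mathrm{ARL}(T_k)\ge\mathrm{ARL}(\tau^c)$ and $\mathrm{WADD}(T_k)\to\mathrm{WADD}(\tau^c)$. We write $[z]=\max(-1,\min(1,z))$.

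### 4.1 Optimal Statistics

**Theorem 4.1 (Only the Clipped LLR Matters).**

(i) Page's rule $\tau_Z^b$ is optimal at $c$ if and only if $[Z/b]=[\ell/c]$ almost everywhere.

(ii) If $\tau_{Z_k}^{b_k}$ is minimizing at $c$, then $[Z_k/b_k]\to[\ell/c]$ in $P_\infty$-probability.

*Proof.* See Appendix A.5. ∎

An optimal statistic must therefore be a multiple of the correctly normalized LLR on the band $\{|\ell|<c\}$. Outside the band it is constrained only by inequalities. Diffusion statistics can exploit this freedom.

### 4.2 The Best Diffusion-Based Rule

**Theorem 4.2 (When Nothing Is Lost).** Let
$$
\Pi=\{x:\ s_1(x)=s_\infty(x),\ \ p_1(x)\ne p_\infty(x)\}.
$$
For each $c>0$, the equality
$$
\inf\big\{\mathrm{WADD}(\tau^b_{Z_m}):\ m\text{ admissible},\ b>0,\ \mathrm{ARL}(\tau^b_{Z_m})\ge\mathrm{ARL}(\tau^c)\big\}=\mathrm{WADD}(\tau^c)
$$
holds if and only if $\Pi$ has Lebesgue measure zero. In that case it suffices to use smooth, compactly supported scalar multiples of the identity.

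If $s_1\ne s_\infty$ almost everywhere, there is also no loss in hypothesis testing. For every batch size $n$ and level $\bar\alpha\in(0,1)$, tests $\mathbf 1\{\sum_{i\le n}Z_m(X_i)\ge t\}$ of size at most $\bar\alpha$ come arbitrarily close to the Neyman–Pearson power.

*Proof.* See Appendix A.6. ∎

Both conditions hold for all real-analytic densities, including the three model classes simulated by MBT. Whether the infimum is attained depends on the pair.

**Theorem 4.3 (Attainment).**

(i) Let $P_\infty,P_1$ be Gaussian with a common mean and different covariance matrices. For every $c>0$ there is a smooth admissible $m$ such that $\tau^c_{Z_m}=\tau^c$ on every data stream.

(ii) If $\ell$ has a local maximum with negative value, or a local minimum with positive value, then no diffusion-based rule is optimal at any $c>0$.

*Proof.* See Appendix A.7. ∎

Part (i) answers the question of MBT affirmatively. For $P_\infty=\mathcal N(0,1/4)$ and $P_1=\mathcal N(0,1)$ we have $\ell(x)=\frac32x^2-\log2$, and an optimal choice is
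$$
m(x)^2=\frac15+\frac{\log2-3/5}{3}\,\chi(\ell(x))\int_0^1e^{5(1-u^2)x^2/4}\,du .
$$
Here $\chi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,c]$ and to $0$ on $[c+1,\infty)$. This is consistent with Theorem 5.3 of MBT, because $Z_m$ differs from $\ell$ only where both exceed the threshold.

Part (ii) applies to $P_\infty=\mathcal N(0,1)$ with $p_1(x)\propto p_\infty(x)e^{x+2\sin x}$. For this pair the optimum is approached but never attained.

**Remark 4.4.** Our matrices depend on the level or on the desired accuracy. They are built from $\ell$, including its normalizing constant. Theorems 4.2 and 4.3 thus concern what the diffusion class can achieve. They do not give a cheaper algorithm, and they make no claim about one fixed $m$ as $\bar\gamma\to\infty$.

## 5 Conclusion

Up to ties, CUSUM is the only solution of Lorden's problem, and nearly optimal rules must imitate it to a degree that we have quantified sharply. A statistic in Page's recursion is therefore optimal exactly when, after scaling and clipping, it equals the LLR. Diffusion statistics meet this requirement exactly for Gaussian covariance changes. They come arbitrarily close to the optimal delay unless the scores coincide on a set of positive measure where the densities differ.

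# Appendix

## A Proofs of Theorems and Lemmas

Write $A=e^c$, $L_n=e^{\ell(X_n)}$ and $W_n=\max(S_n,1)$, so that $S_{n+1}=W_nL_{n+1}$.

### A.1 Proof of Theorem 3.1

*The drift of the potential.* Conditioning on the first observation gives
$$
D(v)=1+\mathbb E_1[D(vL_1);\,vL_1<A]
$$
for all $v\ge1$, except the countably many $v$ for which $vL_1=A$ has positive probability. For $w\ge1$, the substitution $u=vL_1$ and Tonelli's theorem give
$$
\mathbb E_\infty\Phi^+(wL_1)=\int_w^\infty\mathbb E_\infty[L_1D(vL_1);\,vL_1<A]\,dv=\int_w^\infty(D(v)-1)\,dv .
$$
The left side is at most $\Phi(0)$, so the last integral is finite. It therefore equals $\Phi(w)+w-\lambda_0$ for a constant $\lambda_0$.

Since $D=D^*$ on $[0,1]$, we have $\Phi(W_n)=\Phi(S_n)-D^*(1-S_n)^+$. Hence
$$
\mathbb E_\infty[\Phi^+(S_{n+1})\mid\mathcal F_n]-\Phi^+(S_n)=-\Phi^-(S_n)+W_n-D^*(1-S_n)^+-\lambda_0. \tag{A.1}
$$

*Change of measure.* We have $W_0=(1-S_0)^+$ and $W_n=W_{n-1}L_n+(1-S_n)^+$. Thus
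$$
W_n=\sum_{k=0}^n(1-S_k)^+L_{k+1}\cdots L_n .
$$
For $n\ge k$,
$$
\mathbb E_\infty[L_{k+1}\cdots L_n\mathbf 1\{T>n\}\mid\mathcal F_k]=\mathbb P_{k+1}(T>n\mid\mathcal F_k).
$$
Summing over $n\ge k$ gives $\delta_k(T)$, which vanishes on $\{T\le k\}$. Therefore
$$
\mathbb E_\infty\sum_{n<T}W_n=\mathbb E_\infty\sum_{k<T}(1-S_k)^+\delta_k(T)\le\mathrm{WADD}(T)\,\mathrm{ARL}(T). \tag{A.2}
$$

*Optional stopping.* The function $\Phi^+$ is bounded and $T$ is integrable, so Dynkin's formula applies to (A.1). By (A.2), the resulting sum can be split into its terms. This shows that the right side of (3) equals $\Phi(0)-\lambda_0\mathrm{ARL}(T)$.

For $T=\tau$, all three terms on the right of (3) vanish. Hence $\lambda_0=\Phi(0)/\gamma=\lambda$, and (3) follows.

*Finiteness.* Let $\mathcal R(T)\ge0$ be the sum of the first two terms on the right of (3), divided by $\Phi(0)$. Suppose $\mathrm{WADD}(T)\le D^*+\Delta$ with $0\le\Delta<\lambda$. If $T$ is integrable, the third term is at least $-\Delta\,\mathrm{ARL}(T)$, so
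$$
\mathcal R(T)+\Big(1-\frac\Delta\lambda\Big)\frac{\mathrm{ARL}(T)}\gamma\le1. \tag{A.3}
$$
For general $T$, apply this to $\min(T,n)$, whose WADD is no larger, and let $n\to\infty$. This shows that $T$ is integrable, so (A.3) holds for $T$ itself. ∎

### A.2 Proof of Theorem 3.2

Put $h(x)=D(e^{c-x})$. For every real $u$,
$$
\Phi(e^{c-u})=A\int_0^uh(x)e^{-x}dx,\qquad \Phi(0)=A\int_0^\infty h(x)e^{-x}dx. \tag{A.4}
$$

*Subadditivity.* We claim that $h(x+y)\le h(x)+h(y)$ for $x,y\ge0$. Run two copies of the recursion on the same data, from $V_0=c-x-y$ and $V'_0=c-x$. By induction, $V_n\ge V_n'-y$ for all $n$.

The alarm time $\sigma$ of $V'$ has mean $h(x)$, and $V_\sigma\ge c-y$. Given $\mathcal F_\sigma$, the wait for the first alarm of $V$ strictly after $\sigma$ has mean $D(e^{V_\sigma})\le h(y)$. The claim follows.

*Proof of (i).* Let $E_1,E_2,\dots$ be independent standard exponential variables. Fix $u\ge0$, and let $N$ be the first index with $E_1+\dots+E_N>u$. Then $\mathbb EN=1+u$, and the stopped sum has the law of $u+E_1$. Subadditivity and Wald's identity give
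$$
\mathbb E\,h(u+E_1)\le\mathbb E\sum_{i\le N}h(E_i)=(1+u)\,\mathbb E\,h(E_1).
$$
By (A.4),
$$
1-\frac{\Phi(e^{c-u})}{\Phi(0)}=e^{-u}\,\frac{\mathbb E\,h(u+E_1)}{\mathbb E\,h(E_1)}\le(1+u)e^{-u}.
$$
Since $\Phi^+(S_T)=\Phi(e^{c-U})$, inequality (A.3) with $\Delta=0$ yields (4).

*Proof of (ii).* Taking $T=\tau$ shows that $\psi(0)=1$. Fix $u>0$ and integers $K>k\ge1$. Put $a=u/k$, $c=Ka$ and $\tau=\tau^c$. Take a two-point pair with $\ell=\pm a$, so that $P_1(\ell=a)=e^a/(1+e^a)$.

Let $T_{p,r}$ be the rule that, at each time $n$, stops:

- with probability $p$ if $V_n=c-u$;
- with probability $1-r$ if $V_n=c$;
- with certainty if $V_n>c$.

On $\{T_{p,r}>n\}$, its conditional delay depends only on $V_n^+\in\{0,a,\dots,c\}$ and is continuous in $(p,r)$. At $p=r=0$ this delay is strictly largest in state $0$, because a path from $0$ to $c$ must visit $a$. So for small $(p,r)$, the WADD is the delay $\mathcal D(p,r)$ from state $0$.

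We have $\mathcal D(p,0)\le D^*<\mathcal D(0,r)$ for $r>0$. By continuity and the intermediate value theorem, there are small $p>0$ and $r\ge0$ with $\mathcal D(p,r)=D^*$.

For this rule, the last two terms of (3) vanish, $U\in\{0,u\}$, and $\pi=\mathbb P_\infty(U=u)>0$. The assumed inequality reads
$$
1-\pi\,\frac{\Phi(e^{c-u})}{\Phi(0)}\le1-\pi+\pi\psi(u).
$$
Thus $\psi(u)\ge1-\Phi(e^{c-u})/\Phi(0)$.

The unreflected walk needs mean time $a\lceil x/a\rceil/\mathbb E_1\ell(X_1)$ to climb a distance $x>0$. This quantity bounds $h(x)$ and is its limit as $K\to\infty$. By (A.4) and dominated convergence,
$$
\psi(u)\ge\frac{\int_u^\infty a\lceil x/a\rceil e^{-x}dx}{\int_0^\infty a\lceil x/a\rceil e^{-x}dx}.
$$
As $k\to\infty$, the right side tends to $(1+u)e^{-u}$. ∎

### A.3 Proof of Corollary 3.3

Let $\mathrm{WADD}(T)\le D^*$. By (3), $\mathrm{ARL}(T)\le\gamma$, with equality exactly when all three terms vanish. Their vanishing is equivalent to the two listed conditions. The second condition at $n=0$ forces $\mathrm{WADD}(T)=D^*$. So the value of (1) is $D^*$, and the solutions are as described.

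If $q=1$, then $V_T\ge c$ implies $T\ge\tau^c$. The two rules have the same finite mean, so they are equal almost surely.

Finally, $\mathrm{ARL}(\tau^{c,q})$ is continuous in $q$. The rule $\tau^{b}$ tends to $\tau^{c,1}$ as $b\uparrow c$ and to $\tau^{c,0}$ as $b\downarrow c$. Its mean tends to $1$ as $b\to-\infty$ and to $\infty$ as $b\to\infty$. Hence every $\bar\gamma>1$ occurs. If $\ell(X)$ has no atoms, ties have probability zero and $q$ is irrelevant. ∎

### A.4 Proof of Theorem 3.4

Here $\tau=\tau^c$. For real $x$, put
$$
\sigma_x=\min\{n\ge1:\Lambda_n\ge x\},\qquad h_\infty(x)=\mathbb E_1\sigma_x,\qquad J=\Lambda_{\sigma_0}.
$$
We use the following standard facts about a nonarithmetic random walk with mean $\mu\in(0,\infty)$ (Gut, 2009, Chapters 2–3):

- $h_\infty$ is finite, $h_\infty(x)\sim x/\mu$ as $x\to\infty$, and $\mathbb E_1J<\infty$.
- The event $B_\infty=\{\Lambda_n>0\text{ for all }n\ge1\}$ has positive $\mathbb P_1$-probability.
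- Under $\mathbb P_1$, the overshoot $\Lambda_{\sigma_x}-x$ converges in law, as $x\to\infty$, to the density $f(t)=\mathbb P_1(J>t)/\mathbb E_1J$ on $(0,\infty)$.

We also use $D^*\sim c/\mu$ (Lorden, 1971). Since there are no atoms, $h_\infty$ is continuous and $J>0$. A change of measure at $\sigma_0$ gives $\theta=1-\mathbb E_1e^{-J}>0$.

The next lemma collects routine consequences; compare Siegmund (1985).

**Lemma A.1.** As $c\to\infty$:

(a) $h\to h_\infty$ locally uniformly, and $\Phi(0)/A\to h_\infty(0)/\theta$.

(b) Under $\mathbb P_1$, the overshoot $V_\tau-c$ converges in law to the density $f$, uniformly over starting points $V_0\le c/2$.

(c) Under $\mathbb P_\infty$, the overshoot $V_\tau-c$ converges in law to the density $e^{-t}\mathbb P_1(J>t)/\theta$. Moreover, $\lambda$ stays bounded away from zero.

*Proof.* (a) Reflection can only hasten the alarm, so $h\le h_\infty$. For large $c$, the reflected and unreflected paths from $c-x$ agree up to time $\sigma_x$. This gives pointwise convergence. It is locally uniform because the functions are monotone and the limit is continuous.

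By (A.4), $\Phi(0)/A$ tends to the mean time that $\Lambda$ needs to exceed an independent standard exponential level. The number of ladder steps required is geometric with success probability $1-\mathbb E_1e^{-J}=\theta$. Wald's identity gives the limit $h_\infty(0)/\theta$.

(b) Fix $k$. The event $\{\max_{n\le k}V_n\le3c/4\}$ has probability tending to $1$ as $c\to\infty$, uniformly in $V_0\le c/2$. Since $V_n\ge\Lambda_n\to\infty$, the event $\{V_n>0\text{ for all }n\ge k\}$ has probability tending to $1$ as $k\to\infty$, uniformly in $V_0$ and $c$.

On both events, the overshoot is that of an unreflected walk started at time $k$ at least $c/4$ below the threshold. Apply the overshoot limit to this walk conditionally on $\mathcal F_k$, and then let $k\to\infty$.

(c) Let $N=\min\{n\ge1:\Lambda_n\notin(0,c)\}$ and $B_c=\{\Lambda_N\ge c\}$. By regeneration, $V_\tau-c$ has the law of $\Lambda_N-c$ given $B_c$, and $\gamma=\mathbb E_\infty N/\mathbb P_\infty(B_c)$. Put $O=\Lambda_{\sigma_c}-c$. For bounded continuous $g$,
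$$
e^c\,\mathbb E_\infty[g(\Lambda_N-c);B_c]=\mathbb E_1[e^{-O}g(O);B_c]\longrightarrow\mathbb P_1(B_\infty)\int_0^\infty e^{-t}g(t)f(t)\,dt .
$$
To obtain this limit, note that $B_c$ decreases to $B_\infty$ up to a $\mathbb P_1$-null set. Approximate $B_\infty$ by $\{\Lambda_n>0,\ 1\le n\le k\}$ and condition on $\mathcal F_k$ as in (b).

Since $\int_0^\infty e^{-t}\mathbb P_1(J>t)\,dt=\theta$, the limit law is as stated. The pre-change drift is negative, so $\mathbb E_\infty N$ is bounded and $\gamma=O(A)$. Finally, $\Phi(0)\ge A$. ∎

By (a) and (A.4), for every $\epsilon\in(0,1)$ there is $x_0>0$ such that, for all large $c$,
$$
(1-\epsilon)\theta|t|\le\frac{|\Phi(e^{c+t})|}{\Phi(0)}\le(1+\epsilon)\theta|t|\qquad\text{for }|t|\le x_0. \tag{A.5}
$$

*Upper bound.* Let $\varrho=\min_{1\le n\le\tau}|V_n-c|$. If $T<\tau$, the first term of (3) charges $|\Phi(S_T)|$. If $T>\tau$, the second term charges at least $|\Phi(S_\tau)|$. By (A.5) and the monotonicity of $\Phi$,
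$$
\mathcal R(T)\ge(1-\epsilon)\theta\,\mathbb E_\infty[\min(\varrho,x_0);\,T\ne\tau]
\ge(1-\epsilon)\theta\int_0^{x_0}\big(\mathbb P_\infty(T\ne\tau)-\mathbb P_\infty(\varrho\le x)\big)^+dx .
$$
If $\varrho\le x$, then the overshoot of $\tau^{c-x}$ is at most $2x$. By (c), $\limsup_c\mathbb P_\infty(\varrho\le x)\le2x/\theta$.

Suppose that $\mathbb P_\infty(T_c\ne\tau^c)\to p$ along a sequence $c\to\infty$. Fatou's lemma gives
$$
\liminf\mathcal R(T_c)\ge(1-\epsilon)\min(\theta p/2,\ x_0)^2. \tag{A.6}
$$

For the rules in the definition of $\omega_c(\eta)$, (A.3) gives $\mathcal R\le\eta$. So once $\eta<(1-\epsilon)x_0^2$, we have $p\le(2/\theta)\sqrt{\eta/(1-\epsilon)}$. This is the upper bound in (i).

In (ii), let $\Delta_c\to0$ be the excess delay. By (A.3) and (c), $\mathcal R(T_c)\le\Delta_c/\lambda\to0$. Then (A.6) forces $p=0$, which proves (ii).

*Lower bound.* Fix small $x,y>0$ and let $\sigma=\tau^{c-x}$. Define $T=\sigma$, except when $V_\sigma\in[c,c+y)$. In that case, let $T$ be the first $n>\sigma$ with $V_n\ge c$. Thus $T\ne\tau$ exactly when $V_\sigma\in[c-x,c+y)$.

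On $\{\sigma\le n<T\}$ we have $\delta_n(T)=D(S_n)$. On $\{n<\sigma\}$ we have $\delta_n(T)=D(S_n)+r_c(V_n)$, where
$$
r_c(v)=\mathbb E_1\big[D(S_\sigma)\big(\mathbf 1\{c\le V_\sigma<c+y\}-\mathbf 1\{V_\sigma<c\}\big)\ \big|\ V_0=v\big].
$$
By (a) and (b), $r_c(v)$ converges, uniformly in $v\le c/3$, to
$$
r(x,y)=\int_0^yh_\infty(-t)f(x+t)\,dt-\int_{-x}^0h_\infty(-t)f(x+t)\,dt=\frac{h_\infty(0)}{\mathbb E_1J}(y-x)+o(x+y).
$$
For small $x$, continuity lets us choose $y=x(1+o(1))$ with $r(x,y)=-x^3$.

For $v>c/3$ we have $r_c(v)\le h_\infty(0)$, while $D^*-D(e^v)\ge D^*-h_\infty(2c/3)\to\infty$. Hence $\mathrm{WADD}(T)\le D^*$ for all large $c$.

Now divide (3) by $\Phi(0)$ and let $c\to\infty$. The third term is at most $|r_c(0)|/\lambda=O(x^3)$. The first two terms sum to $\mathbb E_\infty[|\Phi(S_\sigma)|;\,T\ne\tau]/\Phi(0)$. The density in (c) tends to $1/\theta$ at $0$. So by (A.5), the upper limit of this sum is
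$$
(1+o(1))\int_{-x}^y|t|\,dt=(1+o(1))x^2\qquad(x\downarrow0).
$$
Also, $\mathbb P_\infty(T\ne\tau)$ tends to $(1+o(1))\,2x/\theta$. Taking $x=(1-\epsilon)\sqrt\eta$ proves the lower bound in (i). ∎

### A.5 Proof of Theorem 4.1

*Clipping.* Before the alarm, $Y_n/b$ lies in $[0,1)$. An increment with $Z/b\ge1$ raises the alarm, and one with $Z/b\le-1$ resets the statistic to zero. Hence $\tau_Z^b=\tau^1_{[Z/b]}$ on every data stream. This proves sufficiency in (i). Necessity in (i) follows from (ii) applied to a constant sequence.

*Convergence of the rules.* Let $T_k=\tau_{Z_k}^{b_k}$ be minimizing, and let $\tau=\tau^c$. By (A.3), $\mathrm{ARL}(T_k)\to\gamma$ and $\mathbb E_\infty\Phi^+(S_{T_k})\to0$.

On $\{T_k<\tau\}$, we have $\Phi^+(S_{T_k})\ge\min_{n<\tau}\Phi(S_n)$. This lower bound is a positive random variable that does not depend on $k$. Thus $\mathbb P_\infty(T_k<\tau)\to0$, and so $\mathbb E_\infty(\tau-T_k)^+\to0$. Since the means converge, $\mathbb E_\infty(T_k-\tau)^+\to0$ as well. Therefore $\mathbb P_\infty(T_k\ne\tau)\to0$.

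*The limiting joint law.* Let $Q$ be a weak limit point of the $P_\infty$-laws of $([Z_k/b_k],[\ell/c])$ on $[-1,1]^2$, and let $\Gamma$ be its support. It suffices to show that $\Gamma$ lies on the diagonal.

For $\mathbf z\in\mathbb R^n$, put $M(\mathbf z)=\max_{i\le j}(z_i+\dots+z_j)$. Page's rule with threshold $1$ and increments $\mathbf z$ stops by time $n$ exactly when $M(\mathbf z)\ge1$. The set of sequences $((z_i,y_i))_{i\le n}$ satisfying
$$
M(\mathbf z)<1<M(\mathbf y)\quad\text{or}\quad M(\mathbf y)<1<M(\mathbf z) \tag{A.7}
$$
is open. By the portmanteau theorem it has $Q^{\otimes n}$-measure zero. So no finite sequence of points of $\Gamma$ satisfies (A.7).

*Small increments.* The function $\ell$ is continuous and takes both signs, and $P_\infty$ has full support. Since $\Gamma$ is compact, it contains a point $(z_t,t)$ for every small $t>0$.

Repeat this point $n$ times. Taking $n=\lfloor1/t\rfloor+1$ shows that $nz_t\ge1$. Taking $n=\lceil1/t\rceil-1$ shows that $nz_t\le1$. Hence $z_t/t\to1$ as $t\downarrow0$.

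*General increments.* Suppose $(z,y)\in\Gamma$ with $z\ne y$, and let $v_1<v_2$ be these two numbers in increasing order. Choose $\alpha\in(0,1)$ with $-v_2<\alpha<1-v_1$. Then $(\alpha+v_1)^+<\min(1,\alpha+v_2)$, so there is $\alpha'\in(0,1)$ with
$$
(\alpha+v_1)^++\alpha'<1<\alpha+v_2+\alpha' .
$$
Take $\lfloor\alpha/t\rfloor$ copies of $(z_t,t)$, then $(z,y)$, then $\lfloor\alpha'/t\rfloor$ copies of $(z_t,t)$. As $t\downarrow0$, the coordinate sequence with middle entry $v_i$ has
$$
M\to\max\big(\alpha,\ (\alpha+v_i)^++\alpha'\big).
$$
This limit is below $1$ for $i=1$ and above $1$ for $i=2$. So (A.7) holds for small $t$, a contradiction. ∎

### A.6 Proof of Theorem 4.2

We use the fact that the gradient of a $C^1$ function vanishes almost everywhere on each of its level sets.

*Necessity.* The field $v=mm^T\nabla\ell$ is $C^1$ and vanishes on $\Pi$. By (2), $Z_m=0$ almost everywhere on $\Pi$, whereas $\ell\ne0$ there. If $\Pi$ has positive measure, Theorem 4.1(ii) rules out a minimizing sequence.

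*Approximation of the LLR.* Suppose $\Pi$ is null. Then $\ell(X)$ has no atom except possibly at $0$, and $\ell=0$ almost everywhere outside the open set $\Omega=\{\nabla\ell\ne0\}$.

Fix $\epsilon>0$. Choose a nonempty finite union $K\subset\Omega$ of closed dyadic cubes with $P_\infty(\Omega\setminus K)<\epsilon$. The field $\zeta=\ell\,\nabla\ell/\|\nabla\ell\|^2$ is continuous on $K$; let $R$ bound its norm.

Divide $K$ into cubes $C_j$ with centers $x_j$ and diameters at most $r$. On $C_j$ define
$$
a_j(x)=(R+1)r-\zeta(x_j)\cdot(x-x_j),\qquad\text{so that}\qquad r\le a_j\le(2R+1)r .
$$
Choose smooth functions $\chi_j$, compactly supported in the interior of $C_j$, that equal $1$ on open subcubes $C_j'$ with $P_\infty(K\setminus\bigcup_jC_j')<\epsilon$. Then
$$
m=\Big(\sum_j\chi_j\sqrt{a_j}\Big)I
$$
is smooth, compactly supported and admissible. On $C_j'$, formula (2) gives
$$
Z_m(x)=a_j(x)Z_I(x)+\zeta(x_j)\cdot\nabla\ell(x).
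$$
The statistic $Z_I$ is bounded on $K$, and $\zeta\cdot\nabla\ell=\ell$. So for small $r$, we have $|Z_m-\ell|<\epsilon$ on every $C_j'$. Outside $\Omega$, $Z_m=0=\ell$ almost everywhere. We thus obtain matrices $m_k$ with $Z_{m_k}\to\ell$ in probability under $P_\infty$, and hence also under $P_1$.

*Change-point detection.* Fix $b>c$. Almost surely, no sum of consecutive values of $\ell$ equals $b$. So $\tau^b_{Z_{m_k}}\to\tau^b$ in probability under $\mathbb P_\infty$ and $\mathbb P_1$.

For some $\epsilon_0>0$ and all large $k$, the event $\{Z_{m_k}>\epsilon_0\}$ has probability at least $\epsilon_0$ under both laws. The rules therefore have uniformly geometric tails, and their ARL and WADD converge to those of $\tau^b$.

With positive probability, $V_n$ climbs by small steps into $[c,b)$, so $\mathrm{ARL}(\tau^b)>\mathrm{ARL}(\tau^c)$. The constraint thus holds for large $k$, and the infimum is at most $\mathrm{WADD}(\tau^b)$. Since there are no ties at $c$, this tends to $\mathrm{WADD}(\tau^c)$ as $b\downarrow c$. The reverse inequality follows from Corollary 3.3.

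*Hypothesis testing.* If $\nabla\ell\ne0$ almost everywhere, then $\Lambda_n$ has no atoms. For each $t$, both error probabilities of the test based on $Z_{m_k}$ converge to those of $\mathbf 1\{\Lambda_n\ge t\}$. Choose $t$ so that the latter test has size below $\bar\alpha$, and let that size increase to $\bar\alpha$. ∎

### A.7 Proof of Theorem 4.3

*Proof of (i).* Under an affine change of variables $x=x_0+Ry$, replacing $m$ by $Rm$ preserves both $Z_m$ and admissibility. By simultaneous diagonalization, we may assume that the means are zero and that the precision matrices of $P_\infty$ and $P_1$ are $I+B/2$ and $I-B/2$. Here $B=\operatorname{diag}(b_i)$ with $|b_i|<2$. Then $\frac12(s_\infty+s_1)=-x$ and
$$
\ell(x)=\tfrac12\sum_ib_i(x_i^2-1)+\beta,\qquad \beta=\sum_i\Big(\frac{b_i}2-\operatorname{artanh}\frac{b_i}2\Big).
$$
Formula (2) becomes $Z_m=-\nabla\cdot v+x\cdot v$. It is linear in $mm^T$, and the choice $mm^T=\frac12I$ gives $Z_m=\ell-\beta$. If $\beta=0$, we are done.

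Exchanging $P_\infty$ and $P_1$ changes the signs of $\ell$, $Z_m$ and $\beta$, and preserves the desired equality $[Z_m/c]=[\ell/c]$. So we may assume $\beta<0$. Then some $b_i$ is positive, say $b_1$. Define
$$
g(t)=\int_0^1e^{(1-u^2)t^2/2}\,du .
$$
Since $tg(t)=e^{t^2/2}\int_0^te^{-u^2/2}du$, we have $(tg)'-t^2g=1$. With $\chi$ as in Section 4.2, let $m$ be the positive diagonal square root of
$$
\tfrac12I+\frac{|\beta|}{b_1}\,\chi(\ell(x))\,g(x_1)\,e_1e_1^T .
$$
The second term adds $|\beta|\chi(\ell)x_1g(x_1)e_1$ to $v$. Therefore
$$
Z_m=\ell+|\beta|\big(1-\chi(\ell)\big)+|\beta|\,|\chi'(\ell)|\,b_1x_1^2\,g(x_1).
$$
So $Z_m=\ell$ on $\{\ell\le c\}$, and $Z_m\ge\ell>c$ elsewhere. By the clipping argument in Appendix A.5, $\tau^c_{Z_m}=\tau^c$ on every data stream.

It remains to check admissibility. Since $g(t)\le e^{t^2/2}$,
$$
p_\infty(x)\,g(x_1)\le C\exp\Big(-\tfrac14b_1x_1^2-\tfrac12\sum_{i\ge2}(1+b_i/2)x_i^2\Big).
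$$
Also $p_1\chi(\ell)\le e^{c+1}p_\infty$. Thus $p_j\|mm^T\|$ has Gaussian decay for both $j$, while the scores grow linearly. Finally, $m$ is smooth and invertible, so all the conditions hold.

*Proof of (ii).* If $\tau^b_{Z_m}$ is optimal at $c$, Theorem 4.1 and continuity give $[Z_m/b]=[\ell/c]$ everywhere. At a local maximum $x_0$ of $\ell$, the gradient vanishes and the Hessian is negative semidefinite. By (2),
$$
Z_m(x_0)=-\operatorname{tr}\big(m(x_0)m(x_0)^T\,\nabla^2\ell(x_0)\big)\ge0 .
$$
This contradicts $\ell(x_0)<0$. The case of a local minimum with positive value is symmetric. ∎
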